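\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\U}{\mathbb U}
\newcommand{\D}{\mathfrak D}
\newcommand{\cR}{\mathcal R}
\newcommand{\cH}{\mathcal H}
\newcommand{\dd}{\mathbf d}
\newcommand{\Pad}{\Phi_{ad}}
\newcommand{\hyp}[1]{\par\medskip\noindent\textbf{#1}\ }

\title{Equilibria of Mean Field Games without Perfect Recall:\\
A Short Proof by Compactness of Feedbacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

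\begin{abstract}
Zhang, Zhang, and Yao proved that a partially observed mean field game without
perfect recall has a weak equilibrium with a strong realization. Their
hypotheses include a uniformly Lipschitz strategy class, an environment
preservation condition, and stability estimates for the conditional Hamiltonian
and the filter. We give a short, self-contained proof of their theorem from a
subset of these hypotheses. The self-consistent state and mean field depend on
a candidate law only through its feedback, and this dependence is Lipschitz in
mean square. Since the feedbacks lie in a compact set, the fixed-point theorems
of Banach and Brouwer suffice, and the equilibrium is built directly from the
driving noise. No tightness criterion, weak limit, or Yamada--Watanabe theorem
is used. The assumed time modulus of the filter and the bounds on likelihood
ratios are not needed. We also observe that environment preservation, if imposed
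on every compatible law, forces the drift to vanish along the state. Our
fixed-point argument does not use that condition.
\end{abstract}

\section{Introduction}

In a mean field game (MFG), as introduced by Lasry and Lions \cite{LL} and
Huang, Malham\'e, and Caines \cite{HMC}, an equilibrium is a population law that
is reproduced by the best response to it. Existence proofs usually rest on
compactness, which is hard to obtain when the population law is a conditional
law and hence random. Carmona, Delarue, and Lacker \cite{CDL} handle common
noise by taking weak limits of compatible joint laws. Tangpi and Wang \cite{TW}
stay on the original probability space and use a Malliavin criterion for
compactness in $L^2$, for games in which one conditions on the current common
state. Under partial observation, Buckdahn, Li, and Ma \cite{BLM} apply
Schauder's theorem to a conditional mean field equation, and \c{S}en and Caines
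\cite{SC} construct equilibria from nonlinear filters.

Zhang, Zhang, and Yao \cite{ZZY} study games without perfect recall (WPR). The
control is a function $\phi(t,y_t)$ of the present observation, while the mean
field is the law of the hidden state given all past observations. To a joint law
$P$ of state, noise, and mean field they attach an optimal feedback $\phi^P$,
and then the law $\cR(P)$ of the self-consistent system driven by $\phi^P$.
Their main result \cite[Theorems 5.10 and 5.11]{ZZY} says that, under their
Assumptions (H0)--(H7), $\cR$ has a fixed point with a pathwise unique strong
realization. We know of no other proof. Their later paper \cite{ZZY2} treats a
different, linear-quadratic model under a small-gain condition.

The proof in \cite{ZZY} constructs a weakly compact invariant set of laws. It
uses Kolmogorov's criterion for measure-valued paths, Prokhorov's theorem, weak
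closedness of compatibility, Skorokhod representation, and the
Schauder--Tychonoff theorem. Uniqueness of the response and realization on a
given basis use the coupling and Yamada--Watanabe results of Kurtz \cite{Kurtz}.

All of these tools can be avoided, because $\cR$ factors through a set that is
already compact:
\[
 P\ \longmapsto\ \phi^P\in\Pad\ \longmapsto\
 (X,V,\mu)\in L^2\ \longmapsto\ \cR(P).
\]
The strategy class $\Pad$ is compact by the Arzel\`a--Ascoli theorem, a fact
used in \cite{ZZY} only to find a best response. The middle arrow is Lipschitz.
The responses therefore form a relatively compact set of random variables on one
probability space.

The proof has three parts. First, one exact identity for cost differences shows
that a best response exists and that the minimizer of the conditional
Hamiltonian is optimal. Second, one contraction inequality gives existence,
uniqueness, and Lipschitz dependence of the self-consistent response. Third,
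Brouwer's theorem gives approximate equilibria, whose responses converge in
$L^2$ along a subsequence. We obtain the full conclusion of \cite{ZZY} without
the time modulus (H7)(iii) or the likelihood bounds in (H5) and (H7), and with a
polynomial moment of the initial state in place of an exponential one. The
stability estimates (H7)(i)--(ii) remain hypotheses, as they are in \cite{ZZY}.
So does environment preservation, which we use only for the control problem;
Remark~\ref{rem:EP} explains how restrictive it is.

No result of \cite{ZZY} is invoked, but the model, the map $\cR$, the iteration
of the filter, and the convexity estimate for minimizers come from that paper.
Solving a contraction first and treating the remaining map by compactness is
Krasnosel'skii's scheme \cite{Kras}. The exponential weight is Bielecki's
\cite{Biel}, and the reduction to a simplex is Schauder's \cite{Sch}. Compact
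sets of Lipschitz functions appear in the fixed-point argument of \cite{CD}, and
compactness in $L^2$ is the route to strong equilibria in \cite{TW}. The cost
identity is a performance difference formula \cite{KL,ZTY}, derived by the
martingale method of \cite{DV}.

Section~\ref{sec:model} states the problem, and
Sections~\ref{sec:opt}--\ref{sec:eq} carry out the three parts. The appendices
contain the proofs.

\section{Problem Statement}\label{sec:model}

Fix $T>0$ and $p_0\ge4$, and put $d=d_x+d_y$. Let $\mathcal P_2$ be the space of
probability measures on $\R^{d_x}$ with finite second moment, with Wasserstein
distance $\mathcal W_2$, and write $|\nu|_2=\mathcal W_2(\nu,\delta_0)$. For
$X\in\mathcal X:=C([0,T];\R^d)$ and
$\eta,\zeta\in\mathbf M:=C([0,T];\mathcal P_2)$, set
\[
 \|X\|_t=\sup_{s\le t}|X_s|,\qquad
 w_t(\eta,\zeta)=\sup_{s\le t}\mathcal W_2(\eta_s,\zeta_s),\qquad
 N_t(\eta)=\sup_{s\le t}\int|z|^{p_0}\eta_s(dz).
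\]
The $p_0$th moment is lower semicontinuous on $\mathcal P_2$. Hence $N_t$ is
lower semicontinuous on the complete space $(\mathbf M,w_T)$, and its supremum
may be taken over rational $s$. Also $|\eta_t|_2^{p_0}\le N_t(\eta)$.

\subsection{Dynamics and WPR Strategies}

A \emph{basis} is a filtered probability space satisfying the usual conditions,
together with an $\mathcal F_0$-measurable $X_0=(x_0,0)$ of prescribed law
$\lambda_0$ and a $d$-dimensional Brownian motion $V=(W,B)$ for its filtration.
An \emph{input} is an adapted process $\eta$ with paths in $\mathbf M$ and
$\E N_T(\eta)<\infty$. Given an input $\eta$ and a feedback $\phi$ with values
in $\U\subset\R^{d_u}$, the pair $X=(x,y)$ of hidden state and observation
solves
\begin{equation}\label{eq:state}
 dX_t=F\bigl(t,X,\phi(t,y_t),\eta_t\bigr)dt+\Sigma(t,X)dV_t,
\end{equation}
where $F=(b,h)$ and $\Sigma=\operatorname{diag}(\sigma_1(t,x,y),\sigma_2(t,y))$.
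The agent minimizes the expectation of
\begin{equation}\label{eq:cost}
 C^\phi(X,\eta)=\int_0^T l\bigl(t,X,\phi(t,y_t),\eta_t\bigr)dt+g(X_T).
\end{equation}
At time $t$ the coefficients depend on $X$ only through $X_{\cdot\wedge t}$. We
write $(\mathcal F^Y_t)$ for the augmented filtration of $y$.

Throughout, assumptions carry the labels they have in \cite{ZZY}, but we list
only the parts that we use. Each is implied by the hypotheses of that paper.
Lipschitz conditions in $(X,\nu)$ refer to $\|\cdot\|_t$ and $\mathcal W_2$, and
are uniform in the other variables.

\hyp{Assumption (H0) [Smoothness]:} The functions $F,\Sigma,l,g$ are continuous
in $t$ and jointly continuous in their other variables. The cost $l$ is $C^2$ in
$u$ near $\U$, and $\nabla_ul$ is jointly continuous.

\hyp{Assumption (H1) [Actions and Initial State]:} The set $\U$ is nonempty,
convex, and compact, and $\E|X_0|^{2p_0}<\infty$.

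\hyp{Assumption (H2) [Diffusion]:} Both $\Sigma$ and $\Sigma^{-1}$ are bounded
and Lipschitz in $X$.

\hyp{Assumption (H3) [Drift]:} $F(t,X,u,\nu)=F_0(t,X,\nu)+F_1(t,X,\nu)u$, where
$F_0,F_1$ are Lipschitz in $(X,\nu)$, $F_1$ is bounded, and
$|F_0|\le C(1+\|X\|_t+|\nu|_2)$.

\hyp{Assumption (H4) [Costs]:} $|l|\le C(1+\|X\|_t^2+|\nu|_2^2)$ for $u\in\U$,
and $|g(X_T)|\le C(1+|X_T|^2)$. Moreover $\nabla^2_{uu}l\ge\lambda I$ for some
$\lambda>0$, and $\nabla_ul$ is Lipschitz in $(X,\nu)$.

\hyp{Assumption (H5) [Strategies]:} The class $\Pad$ consists of all
$\phi:[0,T]\times\R^{d_y}\to\U$ with
$|\phi(t,y)-\phi(s,z)|\le L_\Phi(|t-s|+|y-z|)$, for a fixed $L_\Phi>0$.
\medskip

We measure feedbacks in the norm
\[
 \|\phi\|_*=\sup_{t,y}\frac{|\phi(t,y)|}{1+|y|}.
\]
The convex set $\Pad$ is \emph{compact} in this norm. Indeed, Arzel\`a--Ascoli
gives locally uniformly convergent subsequences, and these converge in
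$\|\cdot\|_*$ because $\U$ is bounded. The next lemma collects the standard
facts about \eqref{eq:state}.

\begin{lemma}\label{lem:state}
Assume (H0)--(H3) and (H5). For every $\phi\in\Pad$ and every input $\eta$,
equation \eqref{eq:state} has a unique continuous adapted solution
$X^{\phi,\eta}$. It is adapted to the augmented filtration of $(X_0,V,\eta)$,
and the law of $(X^{\phi,\eta},V,\eta)$ depends only on $\phi$ and the law of
$(X_0,V,\eta)$. For $2\le r\le2p_0$, $\psi\in\Pad$, and any input $\zeta$ on the
same basis,
\begin{align}
 \E\|X^{\phi,\eta}\|_t^r&\le C\Bigl(1+\int_0^t\E|\eta_s|_2^r\,ds\Bigr),
 \label{eq:moment}\\
 \E\|X^{\phi,\eta}-X^{\psi,\zeta}\|_t^2
 &\le C\int_0^t\E w_s(\eta,\zeta)^2ds
 +C\|\phi-\psi\|_*^2\bigl(1+\E\|X^{\phi,\eta}\|_T^2\bigr).
 \label{eq:stability}
\end{align}
The constant $C$ does not depend on the basis, the feedbacks, or the inputs.
\end{lemma}
\begin{proof}See Appendix~\ref{app:state}.\end{proof}

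\subsection{Compatible Joint Laws}

Let $\mathsf E=\mathcal X\times\mathcal X\times\mathbf M$, with coordinates
$(X,V,\mu)$ and the complete metric given by
$d_{\mathsf E}^2=\|X-X'\|_T^2+\|V-V'\|_T^2+w_T(\mu,\mu')^2$. Let $\dd$ be the
quadratic Wasserstein distance between laws on $\mathsf E$.

\begin{definition}\label{def:D}
The set $\D$ consists of the laws $P$ on $\mathsf E$ under which $X_0$ has law
$\lambda_0$, $V$ is a Brownian motion for the filtration of $(X,V,\mu)$, and
\[
 \mathcal M(P):=\E^P\bigl[\|X\|_T^{p_0}+N_T(\mu)\bigr]<\infty .
\]
For $P\in\D$, the law of $(X_0,V,\mu)$ is denoted by $\Gamma_P$.
\end{definition}

These are the compatible laws of \cite[Definition 5.1]{ZZY} with finite $p_0$th
moment. The compatibility identity there says exactly that future increments of
$V$ are independent of the past of $(X,V,\mu)$, and a weakly continuous flow
with $N_T<\infty$ lies in $\mathbf M$. The set $\D$ is nonempty, as the constant
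paths $X\equiv X_0$, $\mu\equiv\delta_0$ show, and its defining conditions are
preserved by finite mixtures. Each $P\in\D$ makes $\mathsf E$, with its
augmented filtration, a basis on which $\mu$ is an input.

\section{Optimality in a Compatible \texorpdfstring{$P$}{P}-Environment}
\label{sec:opt}

This section defines the feedback $\phi^P$ of \cite{ZZY} and proves that it is
admissible and optimal.

\subsection{The Random Environment and a Cost Identity}

Fix $P\in\D$. A \emph{$P$-environment} is a basis, with probability $\PP_0$,
carrying an input $\eta$ such that $(X_0,V,\eta)$ has law $\Gamma_P$. Let $X$
solve $dX_t=\Sigma(t,X)dV_t$. For $\phi\in\Pad$ write $\phi_t=\phi(t,y_t)$ and
\[
 \theta^\phi_t=\Sigma^{-1}(t,X)F(t,X,\phi_t,\eta_t),\qquad
 \Lambda^\phi=\mathcal E\Bigl(\int_0^\cdot\theta^\phi_t\cdot dV_t\Bigr),\qquad
 V^\phi=V-\int_0^\cdot\theta_t^\phi dt .
\]

\hyp{Condition (EP) [Environment Preservation]:} For each $\phi\in\Pad$, the
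exponential $\Lambda^\phi$ is a martingale, and $(X_0,V^\phi,\eta)$ has law
$\Gamma_P$ under $d\PP^\phi=\Lambda_T^\phi\,d\PP_0$.
\medskip

By Girsanov's theorem, $(\PP^\phi,V^\phi)$ is then a basis on which $\eta$ is an
input and $X=X^{\phi,\eta}$. Write $C^\phi=C^\phi(X,\eta)$ and
$J_P(\phi)=\E^\phi C^\phi$. By \eqref{eq:moment} with $r=4$, every $C^\psi$
belongs to $L^2(\PP^\phi)$. The Riesz representation theorem therefore gives a
unique predictable $q^\phi\in L^2(dt\otimes d\PP^\phi)$ such that
\begin{equation}\label{eq:q}
 \E^\phi\Bigl[C^\phi\int_0^T\alpha_t\cdot dV_t^\phi\Bigr]
 =\E^\phi\int_0^Tq^\phi_t\cdot\alpha_t\,dt
 \quad\text{for all predictable }\alpha\in L^2(dt\otimes d\PP^\phi).
\end{equation}
This is the Kunita--Watanabe integrand of $C^\phi$, that is, the adjoint
integrand of \cite{ZZY}. For
$\xi=(\xi^X,\xi^\mu,\xi^q)\in\mathcal X\times\mathbf M\times\R^d$, the
Hamiltonian is
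\[
 \cH(t,\xi,u)=\xi^q\cdot\Sigma^{-1}(t,\xi^X)F(t,\xi^X,u,\xi_t^\mu)
 +l(t,\xi^X,u,\xi^\mu_t).
\]
Put $H_t^\phi(u)=\cH(t,(X,\eta,q_t^\phi),u)$.

\begin{lemma}\label{lem:cost}
Assume (H0)--(H5) and (EP). For $\phi,\psi\in\Pad$,
\begin{equation}\label{eq:identity}
 J_P(\psi)-J_P(\phi)
 =\E^\psi\int_0^T\bigl[H^\phi_t(\psi_t)-H^\phi_t(\phi_t)\bigr]dt .
\end{equation}
Moreover $J_P$ is continuous on $\Pad$, and so attains its minimum.
\end{lemma}
\begin{proof}See Appendix~\ref{app:cost}.\end{proof}

\subsection{The Selected Best Response}

Select a minimizer $\bar\phi$ of $J_P$. Let $\widehat\pi_{t|y}$ be a jointly
Borel version of the $\PP^{\bar\phi}$-conditional law of
$(X_{\cdot\wedge t},\eta_{\cdot\wedge t},q_t^{\bar\phi})$ given $y_t=y$, and set
\[
 \widehat\cH^P(t,y,u)=\int\cH(t,\xi,u)\,\widehat\pi_{t|y}(d\xi),\qquad
 \Psi^P(t,y,u)=\int\nabla_u\cH(t,\xi,u)\,\widehat\pi_{t|y}(d\xi).
\]
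We have $\nabla_u\cH=(\Sigma^{-1}F_1)^\top\xi^q+\nabla_ul$, where
$\Sigma^{-1}F_1$ is bounded and Lipschitz and $\nabla_ul$ is Lipschitz. Hence
there is a constant $L_\cH$ with
\begin{equation}\label{eq:gradH}
\begin{gathered}
 |\nabla_u\cH(t,\xi,u)-\nabla_u\cH(t,\chi,u)|\le L_\cH\,c_t(\xi,\chi),\\
 c_t(\xi,\chi):=(1+|\xi^q|+|\chi^q|)
 \bigl(\|\xi^X-\chi^X\|_t+w_t(\xi^\mu,\chi^\mu)\bigr)+|\xi^q-\chi^q|.
\end{gathered}
\end{equation}

\hyp{Assumption (H6) [Regularity of the Belief]:} For all $s,t,y,z,u$:
\begin{itemize}
\item[(i)] the infimum of $\int c_t$ over couplings of $\widehat\pi_{t|y}$ and
$\widehat\pi_{t|z}$ is at most $C_\pi|y-z|$;
\item[(ii)] $\widehat\pi_{t|y}$ integrates
$\|\xi^X\|_t^2+|\xi_t^\mu|_2^2+|\xi^q|^2$;
\item[(iv)] $|\Psi^P(t,y,u)-\Psi^P(s,y,u)|\le C_{\rm time}|t-s|$.
\end{itemize}
We include here the requirement
$\lambda L_\Phi\ge\max\{C_{\rm time},L_\cH C_\pi\}$. In \cite{ZZY} it is a
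hypothesis of Theorem 3.7 and is imposed through (H7).

\begin{proposition}\label{prop:best}
Assume (H0)--(H6) and (EP). The function $\widehat\cH^P(t,y,\cdot)$ has a unique
minimizer $\phi^P(t,y)$ in $\U$. The feedback $\phi^P$ belongs to $\Pad$ and
minimizes $J_P$. If $P'$ satisfies the same assumptions, then
\begin{equation}\label{eq:selector}
 \lambda|\phi^P(t,y)-\phi^{P'}(s,z)|
 \le\sup_{u\in\U}|\Psi^P(t,y,u)-\Psi^{P'}(s,z,u)|.
\end{equation}
\end{proposition}
\begin{proof}See Appendix~\ref{app:best}.\end{proof}

\section{Conditional Mean Field Law and the Response Map}\label{sec:response}

For an input $\eta$ on any basis, write $X^{P,\eta}=X^{\phi^P,\eta}$. Let
$m_t^{P,\eta}$ be the conditional law of $x_t^{P,\eta}$ given the history
$\mathcal F_t^Y$ of $y^{P,\eta}$.

\hyp{Assumption (H7) [Stability]:} Each $P\in\D$ comes with an environment and a
selection satisfying (EP) and (H6), so that $\phi^P$ is defined. There are
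constants $L_H,L_{\rm fil}>0$ with the following properties for all $P,P'\in\D$.
\begin{itemize}
\item[(i)] $|\Psi^P(t,y,u)-\Psi^{P'}(t,y,u)|\le L_H(1+2|y|)\,\dd(P,P')$ for all
$t,y,u$.
\item[(ii)] Each $m^{P,\eta}$ has a continuous version. For any inputs
$\eta,\zeta$ on the same basis and $t\le T$,
\[
 \E\,w_t\bigl(m^{P,\eta},m^{P',\zeta}\bigr)^2
 \le L_{\rm fil}\,\E\|y^{P,\eta}-y^{P',\zeta}\|_t^2 .
\]
\end{itemize}

A \emph{$P$-response} is a law $Q\in\D$ under which the coordinates satisfy
\begin{equation}\label{eq:response}
 dX_t=F\bigl(t,X,\phi^P(t,y_t),\mu_t\bigr)dt+\Sigma(t,X)dV_t,\qquad
 \mu_t=\mathcal L(x_t\mid\mathcal F_t^Y).
\end{equation}
Equivalently, $X=X^{P,\mu}$ and $\mu=m^{P,\mu}$. The next result does not depend
on how the feedbacks $\phi^P$ were chosen.

\begin{proposition}\label{prop:response}
Assume (H0)--(H3) and (H5), and let $(\phi^P)_{P\in\D}$ be any family in $\Pad$
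with property (H7)(ii). On every basis and for every $P\in\D$, exactly one input
$\mu^P$ satisfies $\mu^P=m^{P,\mu^P}$. The triple
\[
 S^P=(X^{P,\mu^P},V,\mu^P)
\]
is adapted to the augmented filtration of $(X_0,V)$, and its law $\cR(P)$ is the
unique $P$-response. There are constants $R$ and $L$ such that, for all
$P,P'\in\D$,
\begin{equation}\label{eq:key}
 \mathcal M(\cR(P))\le R,\qquad
 \dd\bigl(\cR(P),\cR(P')\bigr)
 \le\bigl(\E\,d_{\mathsf E}(S^P,S^{P'})^2\bigr)^{1/2}
 \le L\|\phi^P-\phi^{P'}\|_* .
\end{equation}
\end{proposition}
\begin{proof}See Appendix~\ref{app:response}.\end{proof}

\section{Existence of WPR-MFG Equilibria}\label{sec:eq}

\begin{definition}[{\cite[Definition 5.2]{ZZY}}]
A \emph{weak equilibrium} is a law $P^*\in\D$ with $\cR(P^*)=P^*$. A
\emph{strong realization} of $P^*$ on a basis is a strong solution $(X^*,\mu^*)$
of \eqref{eq:response} for $P=P^*$ such that $(X^*,V,\mu^*)$ has law $P^*$ and
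the $\sigma(y_t^*)$-measurable control $\phi^{P^*}(t,y_t^*)$ is optimal:
\begin{equation}\label{eq:nash}
 \E\,C^{\phi^{P^*}}(X^*,\mu^*)\le\E\,C^\psi(X^{\psi,\mu^*},\mu^*)
 \qquad\text{for all }\psi\in\Pad .
\end{equation}
\end{definition}

The right side of \eqref{eq:key} is a distance in the compact set $\Pad$. This
supplies all the compactness that the fixed-point argument needs.

\begin{proposition}\label{prop:fixed}
In the setting of Proposition~\ref{prop:response}, suppose that $P\mapsto\phi^P$
is continuous from $(\D,\dd)$ to $(\Pad,\|\cdot\|_*)$. Then $\cR$ has a fixed
point in $\D$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:fixed}.\end{proof}

The following statement contains Theorems 5.10 and 5.11 of \cite{ZZY}.

\begin{theorem}\label{thm:main}
Under Assumptions (H0)--(H7), a weak equilibrium exists. Every weak equilibrium
$P^*$ has, on every basis, a strong realization adapted to the augmented
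filtration of $(X_0,V)$. It is the only adapted solution $(X,\mu)$ of
\eqref{eq:response} for $P=P^*$ on that basis in which $\mu$ is an input.
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

\begin{remark}[The scope of (EP)]\label{rem:EP}
Assumption (H7) of \cite{ZZY}, read literally, imposes (EP) for all $P\in\D$.
This is very restrictive. Fix $u\in\U$, a compactly supported $\nu$, an index
$i$, and $\varepsilon>0$. Choose $P$ so that $\eta_t$ is the translate of $\nu$
by $\varepsilon V_t^i$ along the first axis. Then $V^i$ is a function of $\eta$.
By (EP) with $\phi\equiv u$, the process $V^{\phi,i}$ is the same function of
$\eta$ under the equivalent measure $\PP^\phi$. Hence $\theta^{\phi,i}=0$ almost
everywhere. Letting $\varepsilon\to0$ for each $i$ gives $F(t,X,u,\nu)=0$ almost
everywhere along the driftless diffusion. By continuity and separability this
holds for all $u$ and $\nu$ at once, so the control cannot move the state.

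None of our proofs exploits this degeneracy, and
Propositions~\ref{prop:response} and~\ref{prop:fixed} do not assume (EP). For
instance, define the cost of $\psi$ directly as $\E^PC^\psi(X^{\psi,\mu},\mu)$
on the basis $(\mathsf E,P)$; this equals $J_P(\psi)$ whenever (EP) holds. If
these costs admit a continuous selection of minimizers with property (H7)(ii),
the two propositions give the conclusions of Theorem~\ref{thm:main} for that
selection.

Property (H7)(ii) itself allows a nonzero drift. If $b=b(t,x,y)$ and
$h=h(t,y,u)$, then $y$ and $B$ generate the same filtration, and
$m_t=\mathcal L(x_t\mid B)$. Gronwall's inequality, applied conditionally on
$B$, gives $w_t(m,m')^2\le\E[\|x-x'\|_t^2\mid B]\le C\|y-y'\|_t^2$ for any two
feedbacks.
\end{remark}

\section{Conclusion}

Under the stability hypotheses of \cite{ZZY}, the self-consistent response is a
Lipschitz function of the feedback with values in $L^2$. Compactness of the
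strategy class then yields an equilibrium on the given probability space, so
weak existence and strong realization come from one construction. Verifying the
stability of the filter and of the selected feedback in models with general
coupling remains a separate problem.

\appendix

\section{Proofs for the State Equation}

\subsection{Proof of Lemma~\ref{lem:state}}\label{app:state}

\begin{proof}
By (H3), (H5), and boundedness of $\U$,
\begin{gather*}
 |F(t,X,\phi(t,y_t),\eta_t)|\le C(1+\|X\|_t+|\eta_t|_2),\\
 \begin{split}
 |F(t,X,\phi(t,y_t),\eta_t)&-F(t,X',\psi(t,y'_t),\zeta_t)|\\
 &\le C\bigl(\|X-X'\|_t+w_t(\eta,\zeta)+\|\phi-\psi\|_*(1+\|X\|_t)\bigr).
 \end{split}
\end{gather*}
Together with (H2), this shows that \eqref{eq:state} has adapted, uniformly
Lipschitz coefficients. It therefore has a unique solution, which is the limit
of its Picard iterates \cite[Chapter V, Section 3]{Protter}. The integrands in
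each iterate are continuous and adapted, so the integrals are limits in
probability of Riemann sums. By induction, each iterate is a nonanticipative
function of $(X_0,V,\eta)$ determined by $\phi$ and the law of this triple. The
same then holds for the limit. The two displayed bounds, (H2), and the
Burkholder--Davis--Gundy and Gronwall inequalities give \eqref{eq:moment} and
\eqref{eq:stability}.
\end{proof}

\section{Proofs for the \texorpdfstring{Fixed-$P$}{Fixed-P} Best Response}

\subsection{Proof of Lemma~\ref{lem:cost}}\label{app:cost}

\begin{proof}
Put $a_t=\theta_t^\psi-\theta_t^\phi=\Sigma^{-1}F_1(\psi_t-\phi_t)$, so that
$|a_t|\le C\|\psi-\phi\|_\infty$. The density process of $\PP^\psi$ with respect
to $\PP^\phi$ is $Z=\mathcal E(\int a\cdot dV^\phi)$. Since
$Z^2=\mathcal E(2\int a\cdot dV^\phi)\exp(\int|a|^2dt)$,
\begin{equation}\label{eq:Z}
 \E^\phi(Z_T-1)^2\le e^{C\|\psi-\phi\|_\infty^2}-1 .
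\end{equation}
Insert $Z_T=1+\int_0^TZ_ta_t\cdot dV_t^\phi$ into \eqref{eq:q} and use the
martingale property of $Z$:
\[
 \E^\psi C^\phi-\E^\phi C^\phi
 =\E^\phi\int_0^TZ_t\,q_t^\phi\cdot a_t\,dt
 =\E^\psi\int_0^Tq_t^\phi\cdot a_t\,dt .
\]
Adding $\E^\psi[C^\psi-C^\phi]$ to both sides gives \eqref{eq:identity}.

For $u,u'\in\U$ we have
\begin{equation}\label{eq:dom}
 |H_t^\phi(u)-H_t^\phi(u')|
 \le C\bigl(1+|q_t^\phi|+\|X\|_T^2+|\eta_t|_2^2\bigr)
 \in L^2(dt\otimes d\PP^\phi).
\end{equation}
As $\psi\to\phi$ in $\Pad$, the time integral in \eqref{eq:identity} thus tends
to zero in $L^2(\PP^\phi)$ by dominated convergence. By \eqref{eq:Z}, $Z_T$
stays bounded in $L^2(\PP^\phi)$. Hence $J_P(\psi)\to J_P(\phi)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:best}}\label{app:best}

\begin{proof}
\textit{Step 1: admissibility.} The functions $\cH$ and $\nabla_u\cH$ grow at
most quadratically in $\xi$. By (H6)(ii) and (H4), $\widehat\cH^P(t,y,\cdot)$ is
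therefore finite, continuous, and $\lambda$-strongly convex on $\U$, with
gradient $\Psi^P$. So it has a unique minimizer. Let $u=\phi^P(t,y)$ and
$v=\phi^{P'}(s,z)$. Strong convexity and the first-order conditions at $u$ and
$v$ give
\[
 \lambda|v-u|^2\le\bigl(\Psi^P(t,y,v)-\Psi^P(t,y,u)\bigr)\cdot(v-u)
 \le\bigl(\Psi^P(t,y,v)-\Psi^{P'}(s,z,v)\bigr)\cdot(v-u),
\]
which proves \eqref{eq:selector}. Integrating \eqref{eq:gradH} against the
couplings in (H6)(i), and using (H6)(iv), we get
\[
 |\Psi^P(t,y,v)-\Psi^P(s,z,v)|\le L_\cH C_\pi|y-z|+C_{\rm time}|t-s|.
\]
Now \eqref{eq:selector} with $P'=P$ shows that $\phi^P\in\Pad$.

\textit{Step 2: optimality.} Let
$\psi^\varepsilon=\bar\phi+\varepsilon(\phi^P-\bar\phi)\in\Pad$ for
$0<\varepsilon\le1$, and put
\[
 \Delta=\int_0^T\bigl[H^{\bar\phi}_t(\phi^P_t)
 -H_t^{\bar\phi}(\bar\phi_t)\bigr]dt .
\]
By \eqref{eq:dom}, $\Delta\in L^2(\PP^{\bar\phi})$. Identity \eqref{eq:identity}
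and convexity of $H_t^{\bar\phi}$ give
$0\le J_P(\psi^\varepsilon)-J_P(\bar\phi)
\le\varepsilon\,\E^{\psi^\varepsilon}\Delta$. Divide by $\varepsilon$ and let
$\varepsilon\to0$, using \eqref{eq:Z}. After conditioning on $y_t$, we obtain
\[
 0\le\E^{\bar\phi}\Delta=\E^{\bar\phi}\int_0^T
 \bigl[\widehat\cH^P(t,y_t,\phi_t^P)-\widehat\cH^P(t,y_t,\bar\phi_t)\bigr]dt .
\]
The integrand is strictly negative wherever $\phi_t^P\ne\bar\phi_t$, and zero
elsewhere. The two controls therefore agree almost everywhere, so
$\PP^{\phi^P}=\PP^{\bar\phi}$ and $J_P(\phi^P)=J_P(\bar\phi)$.
\end{proof}

\section{Proofs for the Conditional Mean Field Law}

\subsection{Proof of Proposition~\ref{prop:response}}\label{app:response}

\begin{proof}
\textit{Step 1: an invariant set.} Fix a basis. For $s\le t$, the $p_0$th moment
of $m_s^{P,\eta}$ is at most $\E[\|X^{P,\eta}\|_t^{p_0}\mid\mathcal F_s^Y]$.
Doob's $L^2$ inequality and \eqref{eq:moment} with $r=2p_0$ give a constant $K$,
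independent of $P$ and $\eta$, such that
\begin{equation}\label{eq:doob}
 \E N_t(m^{P,\eta})^2\le4\,\E\|X^{P,\eta}\|_t^{2p_0}
 \le K\Bigl(1+\int_0^t\E N_s(\eta)^2ds\Bigr).
\end{equation}
Let $\mathbb B$ be the set of inputs with $\E N_t(\eta)^2\le Ke^{Kt}$ for all
$t$. It contains the constant flow $\delta_0$. For $\eta\in\mathbb B$ the right
side of \eqref{eq:doob} is at most $Ke^{Kt}$. Hence $\eta\mapsto m^{P,\eta}$
maps $\mathbb B$ into itself, and
\begin{equation}\label{eq:R}
 \E\bigl[\|X^{P,\eta}\|_T^{p_0}+N_T(\eta)\bigr]\le R:=2(Ke^{KT})^{1/2},
 \qquad\eta\in\mathbb B .
\end{equation}

\textit{Step 2: contraction.} For $\kappa>0$, define a metric on inputs by
\[
 \rho(\eta,\zeta)^2=\sup_{t\le T}e^{-\kappa t}\,\E w_t(\eta,\zeta)^2 .
\]
It is equivalent to the metric of $L^2(\Omega;\mathbf M)$, in which $\mathbb B$
is closed by Fatou's lemma. So $(\mathbb B,\rho)$ is complete. Let
$\eta\in\mathbb B$, and let $\zeta$ be any input. By \eqref{eq:stability} and
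\eqref{eq:R},
\begin{equation}\label{eq:weighted}
 e^{-\kappa t}\,\E\|X^{P,\eta}-X^{P',\zeta}\|_t^2
 \le\frac{C_1}{\kappa}\rho(\eta,\zeta)^2+C_1\|\phi^P-\phi^{P'}\|_*^2,
\end{equation}
with $C_1$ independent of $\kappa$. Take $\kappa=4C_1L_{\rm fil}$ and
$C_2=(C_1L_{\rm fil})^{1/2}$. Then (H7)(ii) gives
\begin{equation}\label{eq:contraction}
 \rho\bigl(m^{P,\eta},m^{P',\zeta}\bigr)
 \le\tfrac12\rho(\eta,\zeta)+C_2\|\phi^P-\phi^{P'}\|_* .
\end{equation}
With $P'=P$, Banach's theorem yields a fixed point $\mu^P\in\mathbb B$. It is
unique among all inputs, because $\zeta$ was not required to lie in $\mathbb B$.
With $\eta=\mu^P$ and $\zeta=\mu^{P'}$, inequality \eqref{eq:contraction} gives
$\rho(\mu^P,\mu^{P'})\le2C_2\|\phi^P-\phi^{P'}\|_*$. This bound,
\eqref{eq:weighted}, and \eqref{eq:R} prove \eqref{eq:key} for the triples $S^P$
and their laws.

\textit{Step 3: independence of the basis.} Apply Steps 1 and 2 on the canonical
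space of $(X_0,V)$, with its augmented filtration. The fixed point there is a
functional $G^P(X_0,V)$. On any other basis, $G^P(X_0,V)$ is an input adapted to
the augmented filtration of $(X_0,V)$. By Lemma~\ref{lem:state}, the associated
state is adapted to the same filtration, and the triple has the same law as on
the canonical space. The identity $\mu_t=\mathcal L(x_t\mid\mathcal F_t^Y)$ is a
property of this law, so $G^P(X_0,V)=\mu^P$ by uniqueness.

Thus the law $\cR(P)$ of $S^P$ does not depend on the basis. It belongs to $\D$
by adaptedness and \eqref{eq:R}, so it is a $P$-response. If $Q$ is any
$P$-response, uniqueness on the basis $(\mathsf E,Q)$ shows that the coordinates
equal $S^P$. Hence $Q=\cR(P)$.
\end{proof}

\section{Proofs for the Equilibrium Results}

\subsection{Proof of Proposition~\ref{prop:fixed}}\label{app:fixed}

\begin{proof}
A mixture of couplings is a coupling of the mixtures. Hence, for finitely many
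weights $\gamma_k\ge0$ with sum one,
\begin{equation}\label{eq:mix}
 \dd^2\Bigl(\sum_k\gamma_kQ_k,\sum_k\gamma_kQ_k'\Bigr)
 \le\sum_k\gamma_k\,\dd^2(Q_k,Q_k').
\end{equation}

\textit{Step 1: approximate fixed points.} Let $\varepsilon>0$. Since $\Pad$ is
compact, there are $P_1,\dots,P_n\in\D$ such that every $\phi^P$ is at distance
less than $\varepsilon$ from some $\phi^{P_i}$. For a probability vector
$a\in\R^n$, set
\[
 Q_a=\sum_ia_i\cR(P_i)\in\D,\qquad
 f_i(a)=\bigl(\varepsilon-\|\phi^{Q_a}-\phi^{P_i}\|_*\bigr)^+ .
\]
Matching the common mass of $a$ and $a'$ in \eqref{eq:mix} gives
\[
 \dd^2(Q_a,Q_{a'})\le\max_{i,j}\dd^2\bigl(\cR(P_i),\cR(P_j)\bigr)
 \sum_k|a_k-a_k'| .
\]
So the $f_i$ are continuous, and their sum is positive by the choice of the
$P_i$. Brouwer's theorem gives a probability vector $a$ with
$a_i=f_i(a)/\sum_jf_j(a)$ for all $i$. For this vector, $a_i>0$ implies
$\|\phi^{Q_a}-\phi^{P_i}\|_*<\varepsilon$. By \eqref{eq:mix} and \eqref{eq:key},
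\[
 \dd^2\bigl(Q_a,\cR(Q_a)\bigr)
 \le\sum_ia_i\,\dd^2\bigl(\cR(P_i),\cR(Q_a)\bigr)\le L^2\varepsilon^2 .
\]

\textit{Step 2: the limit.} Choose $Q^k\in\D$ with $\dd(Q^k,\cR(Q^k))\to0$, and
pass to a subsequence along which $\phi^{Q^k}$ converges in $\Pad$. Fix a basis.
By \eqref{eq:key}, $(S^{Q^k})$ is a Cauchy sequence in $L^2(\Omega;\mathsf E)$.
Its limit is adapted and has the same $X_0$ and $V$. The law $P^*$ of the limit
satisfies $\mathcal M(P^*)\le R$ by Fatou's lemma, so $P^*\in\D$. We have
$\cR(Q^k)\to P^*$, and hence $Q^k\to P^*$. Therefore
\[
 \dd\bigl(\cR(Q^k),\cR(P^*)\bigr)\le L\|\phi^{Q^k}-\phi^{P^*}\|_*\longrightarrow0,
\]
and $\cR(P^*)=P^*$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
By Proposition~\ref{prop:best} and (H7)(i), the feedbacks $\phi^P$ lie in $\Pad$
and satisfy
\[
 \|\phi^P-\phi^{P'}\|_*\le\frac{2L_H}{\lambda}\,\dd(P,P').
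\]
Proposition~\ref{prop:fixed} then gives a weak equilibrium.

Let $P^*$ be any weak equilibrium, and let $(X^*,V,\mu^*)=S^{P^*}$ on a given
basis. By Proposition~\ref{prop:response}, this triple solves
\eqref{eq:response}, has law $\cR(P^*)=P^*$, and has the stated adaptedness and
uniqueness. It remains to check \eqref{eq:nash}. Let $\psi\in\Pad$. The triple
$(X_0,V,\mu^*)$ has law $\Gamma_{P^*}$. By (EP), so does $(X_0,V^\psi,\eta)$
under $\PP^\psi$ in the $P^*$-environment. Lemma~\ref{lem:state} gives
\[
 \E\,C^\psi(X^{\psi,\mu^*},\mu^*)=J_{P^*}(\psi),
\]
and $\phi^{P^*}$ minimizes the right side by Proposition~\ref{prop:best}.
\end{proof}

\end{document}
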